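# The residual algorithm for positive definite generalized eigenvalue problems can converge to a wrong eigenvalue from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral residual algorithm `saeig` of Bello, La Cruz and Raydan is run from a random vector to compute the smallest eigenvalue of a positive definite pencil. We prove that, in exact arithmetic and with its published parameters, it has no almost sure guarantee of doing so. For every $n\ge4$ and every odd $j$ with $3\le j<n$, we construct problems of order $n$, with preconditioners arbitrarily close to exact, for which an open set of initial vectors converges to an eigenvector of the $j$-th eigenvalue. The examples have a reflection symmetry and survive all small perturbations that preserve it. For a constructed family of large problems, the uniform random start used by the authors fails with probability exponentially close to one, although the exact preconditioner succeeds with probability one. The cause is the line search, which acts as a feedback controller and stabilizes the saddle point. We also give an unpreconditioned example of order three, tuned to the steplength safeguard.

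**Key words:** Generalized eigenvalues; Spectral residual method; Preconditioning; Saddle points; Sliding modes.

## 1 Introduction

Let $A$ and $B$ be Symmetric and Positive Definite (SPD) matrices of order $n$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of

$$Ax=\mu Bx. \tag{1}$$

To compute $\mu_1$ without inner iterations, Bello, La Cruz and Raydan [3] adapted the methods SANE [7] and DF-SANE [6] to the residual

$$F(x)=Ax-r(x)Bx,\qquad r(x)=\frac{x^TAx}{x^TBx}.$$

Their algorithm, `saeig`, moves along $-M^{-1}F(x)$, where $M$ is an SPD preconditioner. It combines the Barzilai–Borwein steplength [2] with a derivative-free line search. The convergence theorem in [3] says that limit points are eigenvectors, while the experiments, started at random, find the smallest eigenvalue. Every eigenvector that does not belong to $\mu_1$ has a direction of negative curvature for $r$. It is therefore natural to expect convergence to $\mu_1$ from almost every start.

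Earlier results do not decide this question. For preconditioned inverse iteration, Knyazev and Neymeyr [5] obtain convergence to $\mu_1$ when $r(x_0)<\mu_2$. For a variant with restricted steps, Alimisis, Kressner, Shao and Vandereycken [1] replace this hypothesis by an angle condition. Gradient methods are known to avoid saddle points almost surely for small constant steps [8], for suitable prescribed schedules [11], and for a backtracking rule modified so that its steps become constant [10]. None of these theorems covers spectral steps. An example in [10, Remark 6] fails to avoid a saddle because one exceptional steplength maps an open set exactly onto it. The mechanism found here is different, and our iterates never reach their limit.

In this work we show that the expectation is false, in three ways.

- For any prescribed ratios of simple eigenvalues, up to an arbitrarily small error, and any odd $j$ with $3\le j<n$, an eigenvector of $\mu_j$ can attract an open set. The preconditioner can be arbitrarily close to $A$, and the phenomenon is open among problems with a reflection symmetry (Theorem 2.1).
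- For suitable problems whose condition numbers do not depend on $n$, a start with independent entries uniform on $[0,1]$ leads to $\mu_3$ with probability $1-O(e^{-c_0n})$, where $c_0>0$ (Theorem 3.1).
- Without preconditioning, an open set converges to $\mu_2$ for an explicit pencil tuned to the safeguard (Theorem 3.2).

The first two results come from a particular feature of `saeig`. Its iterates are not normalized, and its line search compares a change in $r$, which is scale invariant, with a squared step, which is not. At certain lengths of the iterate, one trial step is therefore on the border of acceptance, and very small components of the iterate decide the test. We arrange for these decisions to hold the length at its critical value and to suppress all unstable components. The stabilization principle is that of sliding mode control [12].

## 2 The Algorithm and Its Convergence Analysis

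We first recall the method as implemented in [3]. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|x\|_M^2=x^TMx$.

**Algorithm 1** (`saeig`).

**Step 0.** Choose $x_0\ne0$. Set $\alpha_0=1$ and $k=0$.

**Step 1.** If $F(x_k)=0$, stop. Otherwise set $d=-\alpha_kM^{-1}F(x_k)$ and $\lambda=1$.

**Step 2.** Compute $\Phi=(r(x_k+\lambda d)-r(x_k))/\|\lambda d\|^2$. Go to Step 4 if

$$\Phi+\gamma\le\eta_k/\|\lambda d\|^2. \tag{2}$$

**Step 3.** Replace $\lambda$ by the point of $[\lambda/10,\lambda/2]$ nearest to $1/(2(1-\Phi))$, and go to Step 2.

**Step 4.** Set $\Delta x=\lambda d$, $x_{k+1}=x_k+\Delta x$ and

$$\alpha_{k+1}=\frac{\Delta x^T\Delta x}{\Delta x^T(F(x_{k+1})-F(x_k))}. \tag{3}$$

If $\alpha_{k+1}\notin[10^{-10},10^{10}]$, replace it by the point of $[1,10^5]$ nearest to $1/\|F(x_{k+1})\|$ (*safeguard*). Increase $k$ and go to Step 1.

**Remark 2.1.**

(i) The published parameters are $\gamma=10^{-4}$ and $\eta_k=\min\{\|F(x_0)\|^2,10^8\}(1-10^{-6})^k$. Except in Section 3.2, we only assume that $0<\gamma<1$ and $0<\eta_k\le\bar\eta q^k$, with fixed constants $\bar\eta$ and $q<1$.

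(ii) With a preconditioner, it is also natural to use the numerator $\Delta x^TM\Delta x$ in (3), as in [9]. We treat both formulas, writing $\iota=1$ for (3) and $\iota=0$ for this variant.

(iii) A rejected trial has $\Phi>-\gamma$. If also $\Phi<0$, then $1/(2(1-\Phi))\in(1/4,1/2)$. Hence, as long as the rejected trials have $\Phi<0$, the value after $l\ge1$ reductions is $\lambda=2^{-l}/(1-\Phi_0)$, where $\Phi_0$ corresponds to $\lambda=1$.

We begin with a sufficient condition for success. The angle in it, and the lower bound on $x_\star^TBx$ in the proof, are adapted from [1, Section 3.2].

**Proposition 2.1.** *Let $x_\star$ be an eigenvector of $\mu_1$ with $\|x_\star\|_M=1$, and let $\vartheta$ be the angle between $x_\star$ and $M^{-1}Bx_\star$ in the $M$-inner product. Put*

$$\mathcal R^2=\|x_0\|_M^2+\frac{\|M\|}{\gamma}\Big(r(x_0)-\mu_1+\sum_k\eta_k\Big).$$

*If $|x_\star^TMx_0|>\mathcal R\sin\vartheta$, then Algorithm 1 stops at an eigenvector of $\mu_1$, or $r(x_k)\to\mu_1$. In particular, this holds for almost every $x_0$ if $M=A$ or $M=B$.*

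*Proof.* Since $x^TF(x)=0$, we have $\|x_{k+1}\|_M^2=\|x_k\|_M^2+\|\Delta x\|_M^2$. Summing the decrease conditions (2) gives $\|x_k\|_M\le\mathcal R$.

Write $x_{k+1}=x_k-t_kM^{-1}F(x_k)$ and $l_k=x_\star^TMx_k$, choosing the sign of $x_\star$ so that $l_0>0$. Then

$$l_{k+1}=l_k+t_k(r(x_k)-\mu_1)\,x_\star^TBx_k,$$

$$x_\star^TBx_k\ge\|M^{-1}Bx_\star\|_M\Big(l_k\cos\vartheta-\sqrt{\mathcal R^2-l_k^2}\,\sin\vartheta\Big).$$

By induction, $l_k$ is nondecreasing and $x_\star^TBx_k$ is bounded below by a positive constant. Eigenvectors of other eigenvalues are $B$-orthogonal to $x_\star$, so this settles the case of finite termination. Otherwise $\sum t_k(r(x_k)-\mu_1)<\infty$. For $p=M^{-1}F(x)$,

$$r(x-tp)-r(x)=\frac{-2t\,p^TMp+t^2p^T(A-r(x)B)p}{(x-tp)^TB(x-tp)}.$$

As the iterates are bounded, all $t$ below a fixed positive number are accepted. Hence $\inf t_k>0$ and $r(x_k)\to\mu_1$. Finally, $\vartheta=0$ if $M=A$ or $M=B$. □

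We now introduce coordinates near an interior eigenvector. Let $n=m+2$, and index the first $m+1$ coordinates by $0,\dots,m$. We say that $(A,B,M)$ is in *normal form* at the eigenvalue $\mu$ if, for an invertible matrix $P$ and positive numbers $\kappa,h,\beta$,

$$P^TMP=\kappa I,\quad P^T(A-\mu B)P=hJ,\quad P^TBP=\beta C,\quad P^TP=E, \tag{4}$$

where

$$J=\operatorname{diag}(-\Lambda,1),\quad \Lambda=\operatorname{diag}(a_0,\dots,a_m),\quad C=\operatorname{diag}(C',c),\quad E=\operatorname{diag}(E',1),$$

with $a_0=0$ and $C'_{00}=1$. We call $(\kappa,h,\Lambda,C,E)$ the *data*; they do not include $\beta$ or $\mu$. By Sylvester's law of inertia, the number of eigenvalues below $\mu$ equals the number of positive $a_i$.

For a scale $\rho>0$, put $x=\rho Pz$ and

$$D(z)=z^TCz,\quad f(z)=\frac{z^TJz}{D(z)},\quad g(z)=Jz-f(z)Cz,\quad \nu=\frac{h}{\beta\rho^2}.$$

Then $r=\mu+hf/\beta$ and $F=\rho hP^{-T}g$. A trial point is $z^+=z-\tau g$, and we call $\tau=\lambda\alpha_kh/\kappa$ its *length*. We write

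$$z=(e_0+s^2w,\ s),\qquad w\in\mathbb R^{m+1},\quad s\ne0,$$

and set $t_0=\kappa^{-\iota}$, $b=C'e_0$, $p=\Lambda w+b$. Finally, let

$$X=p^T(E'-I)p,\qquad U=p^T(I+\Lambda)p+c,$$

$$Z(w,\tau)=\frac{\iota X+U+(2-\tau)\big(c(1-\tau)-b^Tp\big)}{(1-\tau)^2},$$

$$W(w,\zeta,t)=\frac{2\zeta-tU}{2-t}+2b^T(w+tp)+c(1-t)^2+X.$$

The next proposition describes one iteration for small $s$.

**Proposition 2.2.** *We have $f=s^2+O(s^4)$. After a step of length $0<\tau\le1/2$,*

$$s^+=s(1-\tau+\tau cf),\qquad w^+=\frac{w+\tau p}{(1-\tau)^2}+O(s^2). \tag{5}$$

*The spectral formula then proposes the length*

$$t_0\big(1+(s^+)^2\zeta^+\big),\qquad \zeta^+=Z(w,\tau)+O(s^2). \tag{6}$$

*For a trial of length $t(1+s^2\zeta)$, with $0<t<2$,*

$$\Phi=-\nu\,(2/t-1)\big(1-s^2W(w,\zeta,t)+O(s^4)\big). \tag{7}$$

*The remainders are uniform when $w,\zeta,t$ and the data range over compact sets. Here $E'$ may be positive semidefinite.*

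*Proof.* We have $z^TJz=s^2-s^4w^T\Lambda w$ and $D(z)=1+O(s^2)$. Hence $f=s^2+O(s^4)$ and

$$g=\big(-s^2p+O(s^4),\ s(1-cf)\big),$$

which gives (5). Let $R=g^T(J-fC)g/g^Tg$. Up to terms $O(s^4)$,

$$\frac{g^TEg}{g^Tg}=1+s^2X,\qquad R=1-s^2U,$$

$$D(z^+)=1+s^2\big(2b^T(w+\tau p)+c(1-\tau)^2\big),\qquad g^TCz^+=s^2\big(c(1-\tau)-b^Tp\big).$$

Since $z^Tg=0$, we have the exact identity

$$f(z^+)-f(z)=-\tau(2-\tau R)\,g^Tg/D(z^+). \tag{8}$$

As $\|\lambda d\|^2=\rho^2\tau^2g^TEg$, it follows that

$$\Phi=-\nu\,\frac{2/\tau-R}{D(z^+)}\,\frac{g^Tg}{g^TEg},$$

and substitution gives (7). Next,

$$g(z)-g(z^+)=\tau(J-fC)g+(f(z^+)-f(z))Cz^+.$$

By (8), $g^T(g(z)-g(z^+))=\tau S\,g^Tg$, where $S=R-(2-\tau R)g^TCz^+/D(z^+)$. The length proposed by the spectral formula is $t_0(g^TEg/g^Tg)^\iota/S$. Expanding it gives (6). □

We choose the scale so that one trial is on the border of acceptance. Suppose that $\kappa>1$, and fix an integer $N\ge1$. Determine $\nu$, and with it $\rho$, from

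$$\nu(2/\delta-1)=\gamma,\qquad\text{where}\quad \delta=\frac{2^{-N}t_0}{1+\nu_0},\quad \nu_0=\nu(2/t_0-1). \tag{9}$$

The left side increases from $0$ to $\infty$ with $\nu$. So the solution is unique and continuous in $\kappa$, and $\nu,\delta\to0$ as $N\to\infty$.

Suppose that the first trial has length $t_0(1+s^2\zeta)$ and that $N$ reductions take place. By Remark 2.1(iii) and two applications of (7), the resulting trial has length $\delta(1+O(s^2))$ and satisfies

$$\Phi+\gamma=\gamma s^2\big(Y(w,\zeta)+O(s^2)\big),\qquad Y(w,\zeta)=W\Big(w,\ \zeta+\frac{\nu_0}{1+\nu_0}W(w,\zeta,t_0),\ \delta\Big). \tag{10}$$

Thus the sign of $Y$ will select between lengths close to $\delta$ and $\delta/2$.

The following proposition shows that one binary choice can control any number of distinct unstable modes. It is a discrete form of the sliding mode construction [12]. Let $L=\operatorname{diag}(\ell_0,\dots,\ell_m)$ have distinct positive entries, let $v=(1/\ell_0,\dots,1/\ell_m)^T$, and define $\pi_0,\dots,\pi_m$ by

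$$G(t)=\frac{(t+1)\cdots(t+m)}{(t-\ell_0)\cdots(t-\ell_m)}=\sum_{i=0}^m\frac{\pi_i}{t-\ell_i}. \tag{11}$$

**Proposition 2.3.** *There is an inner product on $\mathbb R^{m+1}$, with norm $|\cdot|$, for which $|v|=1$ and $\langle\xi,v\rangle=\sum_i\pi_i\ell_i\xi_i$, with the following property. For every sufficiently small $\sigma>0$ there is $\varepsilon_0>0$ such that*

$$|\xi+t(L\xi+av+e)|\le\sigma$$

*whenever $|\xi|\le\sigma$, $0<t\le\varepsilon_0$, $|e|\le\varepsilon_0$, $a=\pm1/6$ and $a\langle\xi,v\rangle\le\varepsilon_0$.*

*Proof.* Put $v^{(0)}=v$ and $v^{(l)}=(L+lI)^{-1}v$ for $1\le l\le m$. These vectors form a basis, because a linear relation among them yields a polynomial of degree at most $m$ that vanishes at every $\ell_i$. Declare this basis orthonormal. The functional $\sum\pi_i\ell_i\xi_i$ takes the value $\sum\pi_i=1$ at $v$, and the value $-G(-l)=0$ at $v^{(l)}$. It therefore equals $\langle\xi,v\rangle$.

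Write $\xi=yv+\sum_{l\ge1}y_lv^{(l)}$. Since $Lv^{(l)}=v-lv^{(l)}$,

$$\langle\xi,L\xi\rangle=y\Big(\langle\xi,Lv\rangle+\sum_{l\ge1}y_l\Big)-\sum_{l\ge1}l\,y_l^2\le-|\xi|^2+K|y||\xi|$$

for a constant $K\ge1$. Take $\sigma\le1/(6K)$. The hypothesis on $a$ implies $ay\le-|y|/6+2\varepsilon_0$. Hence $V=L\xi+av+e$ satisfies $\langle\xi,V\rangle\le-|\xi|^2+3\varepsilon_0$. For $\varepsilon_0\le1/2$, we also have $|V|\le K'$ with a fixed $K'$. Therefore

$$|\xi+tV|^2\le(1-2t)|\xi|^2+2t\,\varepsilon_0(3+K'^2/2).$$

It suffices to require $\varepsilon_0(3+K'^2/2)\le\sigma^2$. □

We now choose data for which the line search makes this choice. Fix $c\in(0,1)$, with $1/3<c<3/4$ if $\iota=0$. Then the numbers

$$\Gamma=3+\iota-4c,\qquad \chi=\begin{cases}1-c,&\iota=1,\\ 3c-1,&\iota=0,\end{cases}$$

are positive. Fix distinct numbers $a_0=0,a_1,\dots,a_m$ greater than $-1$, of which an even number are positive. Put $\ell_i=2+a_i$. The parity assumption gives

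$$\pi_0=\prod_{i=1}^m\frac{i+2}{-a_i}>0.$$

Define

$$\varphi_i=\frac{\pi_i\ell_i}{2\Gamma\pi_0a_i}\quad(1\le i\le m),\qquad \varphi_0=1-\sum_{i=1}^m\frac{2\varphi_i}{\ell_i}. \tag{12}$$

Let $T=\sum_{i=1}^m(e_0e_i^T+e_ie_0^T)$. For a small $\theta>0$ and a number $\Theta>0$, the *model data* are

$$h=1,\quad \kappa=\frac1{1-c},\quad C=I-\frac J\kappa+\theta T,\quad E'=\Theta\tilde\varphi\tilde\varphi^T, \tag{13}$$

where $\tilde\varphi_i=\varphi_i/b_i$ and $b=C'e_0=(1,\theta,\dots,\theta)^T$. The singular matrix $E'$ will later be replaced by a nearby SPD matrix. We use the coordinates $u$ and $\xi$ given by

$$w_i=b_iu_i,\qquad u=-v+\delta\big(\xi-\tfrac23L^{-1}v\big). \tag{14}$$

When the data are perturbed, $b,v,L,\delta$ keep their model values in (14). From now on, $\xi_k,s_k,\zeta_k$ denote values at iteration $k$.

**Proposition 2.4.** *There are an arbitrarily small $\theta>0$, an integer $N$, positive numbers $\Theta,\sigma,s_*,K_*$, and a neighborhood of the model data with the following property. Let $(A,B,M)$ have a normal form with data in this neighborhood, and let $\rho$ be given by (9). If $x_0=\rho Pz_0$ satisfies*

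$$|\xi_0|<\sigma/2,\qquad 0<|s_0|<s_*,\qquad \rho^2s_0^4>K_*, \tag{15}$$

*then $x_k$ converges R-linearly to the eigenvector $\rho Pe_0$ of $\mu$. The values $r(x_k)$ decrease strictly, and the safeguard is never used.*

*Proof.* Fix $\sigma\le\pi_0\chi/8$ and $\varepsilon_0$ as in Proposition 2.3.

*Part 1: the leading terms.* In this part we use the model data and omit the remainders in $s$. Regard

$$\mathcal Y(u,\tau)=Y(w,Z(w,\tau))$$

as a function of $u$ and $\tau$. It is affine in $\Theta$. Since $p_i=b_i(1+a_iu_i)$, we have

$$p^TE'p=\Theta Q(u)^2,\qquad Q(u)=\sum_{i=0}^m\varphi_i(1+a_iu_i),$$

and $Q(-v)=1$ by (12). The quantities $X,U,b^Tp,b^Tw$ are polynomials in $u$ and $\theta^2$. At $\theta=0$ they equal $\Theta Q^2-1$, $1+c$, $1$ and $u_0$, respectively. Consequently, as $\theta\to0$ and $N\to\infty$, the function $\mathcal Y$ converges to

$$\mathcal Y_0(u,\tau)=\frac{\iota(\Theta Q^2-1)+(3c-1)(1-\tau)+c\tau^2}{(1-\tau)^2}+2u_0+c+\Theta Q^2-1.$$

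The convergence is in $C^1$ near $(-v,0)$, uniformly for bounded $\Theta$.

We have $\mathcal Y_0(-v,0)=(1+\iota)\Theta-\Gamma$. At $\Theta=\Gamma/(1+\iota)$, the derivatives at $(-v,0)$ are

$$\partial_{u_0}\mathcal Y_0=2,\qquad \partial_{u_i}\mathcal Y_0=2\Gamma\varphi_ia_i=\frac{\pi_i\ell_i}{\pi_0}\quad(i\ge1),$$

$$\partial_\tau\mathcal Y_0=2\iota(\Theta-1)+3c-1=\chi.$$

Since $\ell_0=2$, the differential in $u$ is $\langle\cdot,v\rangle/\pi_0$.

For small $\theta$ and large $N$, choose $\Theta$ to solve the affine equation

$$\mathcal Y\big(-v-\tfrac23\delta L^{-1}v,\ \delta/2\big)=0.$$

This solution tends to $\Gamma/(1+\iota)>0$. Let $|\xi|\le2\sigma$ and $\tau=\delta\omega$, with $0\le\omega\le2$. The leading term of (5) reads

$$u^++v=\frac{(I+\tau\Lambda)(u+v)+\tau^2v}{(1-\tau)^2},$$

so that

$$\xi^+=\xi+\delta\omega\big(L\xi+(\omega-\tfrac23)v\big)+O(\delta^2). \tag{16}$$

In particular $u^+-u=O(\delta^2)$. The mean value theorem now gives

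$$Y(w^+,Z(w,\tau))=\delta\Big(\frac{\langle\xi^+,v\rangle}{\pi_0}+\chi\big(\omega-\tfrac12\big)\Big)+o(\delta), \tag{17}$$

uniformly in $\xi$ and $\omega$ as $\theta\to0$ and $N\to\infty$.

Let $\varepsilon_1>0$ be small. The requirements on it appear in Part 3 and depend only on $L,\chi,\sigma,\varepsilon_0$. Fix $\theta$ and $N$ so that the errors in (16) and (17) are below $\varepsilon_1\delta/2$, and so that

$$\delta\le\varepsilon_1,\qquad (1-2\delta)^4\ge q.$$

*Part 2: the actual iteration.* Let $\delta\omega_k$ be the length of step $k$. We claim that the following statements hold as long as $|\xi_0|,\dots,|\xi_k|\le2\sigma$, provided that $s_*$ and the neighborhood are small enough and $K_*$ is large enough.

(a) We have $0<\omega_0<2$. For $k\ge1$, the safeguard is not used, and $\omega_k$ is within $\varepsilon_1$ of $1$ (a *long* step) or of $1/2$ (a *short* step).

(b) We have $1-2\delta\le s_{k+1}/s_k\le1-\delta\omega_k/2$.

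(c) Formula (16) holds for step $k$ with an error of norm at most $\varepsilon_1\delta$.

(d) For $k\ge1$, the number

$$H_k=\langle\xi_k,v\rangle/\pi_0+\chi(\omega_{k-1}-\tfrac12)$$

is at most $\varepsilon_1$ if step $k$ is long, and at least $-\varepsilon_1$ if it is short.

We argue by induction. From (b) for the earlier steps, $|s_k|<s_*$ and $s_k^4\ge q^ks_0^4$. For a trial of length $\tau\ge\delta/3$, the right side of (2) therefore satisfies

$$0\le\frac{\eta_k}{\rho^2\tau^2g^TEg}\le\frac{10\bar\eta}{\delta^2K_*}\,s_k^2. \tag{18}$$

By (7) and (9), for the model data the limit of $\Phi$ as $s\to0$ is

$$-\gamma\,\frac{2/\tau-1}{2/\delta-1}.$$

This is negative for $\tau<2$. It is at least $-\gamma/2$ for $\tau\ge2\delta$, and less than $-2\gamma$ for $\tau=\delta/2$. These margins from $-\gamma$ persist for nearby data and small $s$.

At $k=0$, the first trial has length $h/\kappa<1$, and all trials of length at least $2\delta$ are rejected. At $k\ge1$, formula (6) shows that $\zeta_k$ lies in a fixed bounded set. It also shows that $\alpha_k$ is close to the model value $\kappa^{1-\iota}\in[1,4)$, so the safeguard is not used. By Remark 2.1(iii), there are exactly $N$ or $N+1$ reductions. This proves (a), and (b) follows from (5).

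The choice between $N$ and $N+1$ reductions is made by comparing (10) with (18). Formula (10) holds for perturbed data as well, because (9) is solved for those data. The function $Y$ and the leading terms in (5) and (6) depend continuously on the data. Since $\theta$ and $\delta$ are now fixed, the perturbation of the data, the remainders $O(s^2)$ and the coefficient of $s_k^2$ in (18) can be made to contribute less than $\varepsilon_1\delta/2$ to (16) and to this comparison. Thus (16) and (17) give (c) and (d). All these choices are uniform on compact sets and independent of $k$.

*Part 3: invariance.* In this part the constants depend only on $L,\chi,\sigma$. By (c), one step changes $\xi$ by $O(\delta)$, which is at most $\sigma/6$ for small $\varepsilon_1$. After a long step,

$$H_k\ge-2\sigma/\pi_0+\chi(\tfrac12-\varepsilon_1)\ge\chi(\tfrac14-\varepsilon_1)>\varepsilon_1.$$

So every long step is followed by a short one.

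Call $k\ge2$ a *checkpoint* if step $k-1$ is short. The first checkpoint is $2$ or $3$, and there $|\xi_k|\le\sigma$. Consider any checkpoint with $|\xi_k|\le\sigma$. If step $k$ is short, then (c) and (d) give

$$\xi_{k+1}=\xi_k+\tfrac\delta2\big(L\xi_k-\tfrac16v+O(\varepsilon_1)\big),\qquad -\langle\xi_k,v\rangle\le O(\varepsilon_1).$$

If step $k$ is long, we combine it with the following short step and obtain

$$\xi_{k+2}=\xi_k+\tfrac{3\delta}2\big(L\xi_k+\tfrac16v+O(\varepsilon_1)\big),\qquad \langle\xi_k,v\rangle\le O(\varepsilon_1).$$

For small $\varepsilon_1$, Proposition 2.3 applies in both cases and gives $|\xi|\le\sigma$ at the next checkpoint.

Hence $|\xi_k|\le2\sigma$ for all $k$, and (a)–(d) always hold. By (b), $s_k\to0$ geometrically. Since $w_k$ is bounded, $z_k\to e_0$ R-linearly. The strict decrease of $r$ follows from (8). □

We can now prove the main theorem. Let $\Sigma=\operatorname{diag}(1,\dots,1,-1)$.

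**Theorem 2.1.** *Let $0<\hat\mu_1<\dots<\hat\mu_n$, let $j$ be odd with $3\le j<n$, and let $\varepsilon>0$. For the variant $\iota=0$, assume also that $4/3<\hat\mu_n/\hat\mu_j<3$. There are SPD matrices $A,B,M$ commuting with $\Sigma$ such that*

$$(1-\varepsilon)M\preceq A\preceq(1+\varepsilon)M, \tag{19}$$

*the eigenvalues of (1) are simple, $|\mu_i/\mu_j-\hat\mu_i/\hat\mu_j|<\varepsilon$ for all $i$, and the following statements hold.*

(i) *From every $x_0$ in a nonempty open set, Algorithm 1 converges R-linearly to an eigenvector of $\mu_j$. The values $r(x_k)$ decrease strictly, and the safeguard is never used.*

(ii) *Every sufficiently close triple of SPD matrices commuting with $\Sigma$ also has such an open set.*

*Proof.* Take $c=\hat\mu_j/\hat\mu_n$ and $\kappa=1/(1-c)$. Let the $a_i$ be the numbers $\kappa(\hat\mu_j/\hat\mu_l-1)$, $1\le l<n$, with the zero value listed first. They are distinct and greater than $-1$, and exactly $j-1$ of them are positive.

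Apply Proposition 2.4. Add a small positive multiple of $I$ to $E'$, staying in the interior of the neighborhood. With $P=E^{1/2}$ and $\beta>0$, define

$$M=\kappa P^{-2},\qquad A=\kappa P^{-1}(I+\theta T)P^{-1},\qquad B=\beta P^{-1}CP^{-1}. \tag{20}$$

For small $\theta$, these matrices are SPD, commute with $\Sigma$ and satisfy (19). By (13), they have the normal form (4) at $\mu=\kappa/\beta$, and $\mu=\mu_j$ by inertia.

The ratios $\mu_i/\mu$ are the eigenvalues of the pencil $(I+\theta T,C)$. As $\theta\to0$, they tend to the numbers $(1+a_i/\kappa)^{-1}$ and $1/c$, which are the prescribed ratios.

Equation (9) fixes $\nu$ independently of $\beta$, and $\rho^2=h/(\beta\nu)$. For small $\beta$, the conditions (15) therefore define a nonempty open set. This proves (i).

A nearby triple commuting with $\Sigma$ is block diagonal, with leading blocks $A',B',M'$. Its eigenvalue $\mu_j$ is simple, belongs to the leading block and varies continuously. The eigenvalues of $(A'-\mu_jB',M')$ are also simple, and one of them is zero. Let $\kappa$ and $h$ be the last diagonal entries of $M$ and $A-\mu_jB$. Choose the eigenvector matrix $P'$ of this last pencil continuously, with $P'^TM'P'=\kappa I$. Then $P=\operatorname{diag}(P',1)$ and $\beta=(P^TBP)_{00}$ give a normal form whose data and scale $\rho$ are close to the original ones. Proposition 2.4 proves (ii). □

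## 3 Random Starts and the Unpreconditioned Method

### 3.1 Failure with probability close to one

By Theorem 2.1, a random start with an everywhere positive density can fail with positive probability. The vibration experiments in [3] use `rand(n,1)`, that is, independent entries uniform on $[0,1]$. For this distribution, failure can be almost certain.

**Theorem 3.1.** *Let $\varepsilon>0$, $K>1$ and $\iota\in\{0,1\}$. There is $c_0>0$ such that, for every sufficiently large $n$, there are SPD matrices $A,B,M$ of order $n$ with the following properties. They satisfy (19) and $\mu_3>K\mu_2$, and their condition numbers do not depend on $n$. If $x_0$ is uniform on $[0,1]^n$, then Algorithm 1 converges to an eigenvector of $\mu_3$ with probability at least $1-10e^{-c_0n}$.*

*Proof.* We first build an example of order five that has a trapped vector with a dominant last coordinate. The logarithmic derivative of $(t-2)G(t)$ at $t=2$, computed from both sides of (11), gives

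$$-\sum_{i=1}^m\frac{\pi_i}{\pi_0a_i}=\sum_{i=1}^m\Big(\frac1{i+2}+\frac1{a_i}\Big).$$

By (12),

$$\Gamma\varphi_0=\Gamma+\sum_{i=1}^m\Big(\frac1{i+2}+\frac1{a_i}\Big).$$

Take $m=3$, $c=1/2$, $a_1=2K$, $a_2=4K$ and

$$a_3=-\Big(\Gamma+\frac13+\frac14+\frac15+\frac1{a_1}+\frac1{a_2}\Big)^{-1}.$$

Since $\Gamma=1+\iota$, we have $-1<a_3<0$. Moreover $\varphi_0=0$.

Apply Proposition 2.4, with $\theta$ so small that the triple (20) satisfies (19) and $\mu_3>K\mu_2$. This is possible because $\mu_3/\mu_2\to1+K$ as $\theta\to0$. Let $\bar z=(\bar y,\bar s)$ be the point with $\xi=0$ and $s=\bar s\in(0,s_*)$. Since $\varphi_0=0$, the model data give $\bar y^TE'\bar y=O(\bar s^4)$. Choose first $\bar s$, and then the multiple of $I$ added to $E'$, so that $\bar y^TE'\bar y<\bar s^2$. The vector $\bar x=P\bar z=(\bar x',\bar s)$ then satisfies

$$\|\bar x'\|^2<\|\bar x\|^2/2.$$

By (15), there is a fixed open ball $\mathcal B$ about $\bar x$ with the following property. For every large $\rho$, all starts in $\rho\mathcal B$ converge to an eigenvector of $\mu_3$ for the triple (20) with $\beta=1/(\nu\rho^2)$.

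Now put $\rho=\sqrt{n/3}/\|\bar x\|$. Enlarge the three matrices to order $n$ by replacing each last diagonal entry with the same multiple of $I_{n-4}$. This changes neither their condition numbers nor the four smallest eigenvalues. A run from $(x',x'')\in\mathbb R^4\times\mathbb R^{n-4}$, with $x''\neq0$, stays in $\mathbb R^4\times\operatorname{span}\{x''\}$. It is isometric to the five-dimensional run from $(x',\|x''\|)$.

The mean of $x_0$ has squared norm $n/4$, whereas $\|\rho\bar x'\|^2<n/6$. Hence there is an orthonormal basis in which the first four coordinates of this mean are $\rho\bar x'$. Let $A,B,M$ be represented by the enlarged matrices in that basis. Algorithm 1 is invariant under orthogonal changes of coordinates.

Write $(x',x'')$ for the coordinates of $x_0$. Hoeffding's inequality [4] says that a sum of independent variables, with ranges of lengths $d_i$, deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/\sum d_i^2)$. We apply it to the four entries of $x'$ and to $\|x_0\|^2$. With probability at least $1-10e^{-2t^2n}$,

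$$\|x'-\rho\bar x'\|_\infty\le t\sqrt n,\qquad \big|\|x_0\|^2-n/3\big|\le tn.$$

For a small $t>0$ independent of $n$, these inequalities imply $(x',\|x''\|)\in\rho\mathcal B$. Take $c_0=2t^2$. □

For the same pencils, Proposition 2.1 shows that replacing $M$ by $A$ gives $\mu_1$ with probability one.

### 3.2 An example without preconditioning

The construction above uses the freedom in $E$, which is lost when $M=I$. In that case the safeguard can supply the feedback.

**Theorem 3.2.** *Let $\delta=2^{-22}$, $c=(1.25-0.07\delta)/3$, $M=I$ and*

$$A=10^{-10}\begin{pmatrix}3&3&0\\3&4&0\\0&0&1+3c\end{pmatrix},\qquad B=\begin{pmatrix}1&1&0\\1&2&0\\0&0&c\end{pmatrix}.$$

*Then $\mu_1=10^{-10}$ and $\mu_2=3\cdot10^{-10}$. With the published parameters, Algorithm 1 converges to an eigenvector of $\mu_2$ from a nonempty open set.*

*Proof.* The eigenvalues follow by direct calculation. The triple is in normal form at $\mu_2$, with $P=I$, $\kappa=\beta=1$, $h=10^{-10}$, $\Lambda=\operatorname{diag}(0,2)$ and $b=(1,1)^T$. Write each iterate as

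$$x=\rho\big(1,\ -s^2(\tfrac14+\tfrac{\delta\psi}{16}),\ s\big),$$

where $\rho$ now varies with $k$. Start with $|\rho_0-2.7|<0.01$, $|\psi_0-0.75|<0.01$ and $0<|s_0|<s_*$, for a small $s_*$. We show by induction that $\psi_k\in[0.7,0.8]$ and that the step lengths $\tau_k=\delta\omega_k$ satisfy $\omega_k\le1.01$.

Under these bounds, $\rho^+/\rho=1+O(\tau s^2)$ and $|s^+|\le(1-\tau/2)|s|$. Hence $\rho_k/\rho_0=1+O(s_0^2)$, and $\nu=h/\rho_k^2$ satisfies

$$1.1<2\nu/(\gamma\delta)<1.2.$$

The last coordinate of $x$ is multiplied by at least $1-1.01\delta$ in each step, and $\|F(x)\|=h\rho|s|(1+O(s^2))$. Since $(1-1.01\delta)^2>1-10^{-6}$, we get $\eta_k\le2\|F(x_k)\|^2$. For a trial of length at least $\delta$, the right side of (2) is thus at most $2h^2/\delta^2<0.01\gamma$. By the formula for $\Phi$ in Proposition 2.2, trials of length between $1.3\delta$ and $1$ are rejected, and trials of length at most $1.01\delta$ are accepted.

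Here $X=0$ and $p=(1,\frac12-\frac{\delta\psi}8)^T$. Substitution in (5) and (6) gives

$$\frac{\psi^+-\psi}{4\delta}=\omega(\psi-\omega)+\epsilon',\qquad \frac{8(h\alpha^+-1)}{\delta s^2}=2\omega-\psi-0.56+\epsilon'', \tag{21}$$

where $\alpha^+$ is the value (3). The terms of order $\delta$ in $\epsilon'$ and $\epsilon''$ are smaller than $20\delta$ in absolute value, and the other terms tend to zero with $s$. So $|\epsilon'|,|\epsilon''|<10^{-3}$ for small $s_*$.

Step $0$ has length $10^{-10}$ and is accepted. Afterwards there are two cases, by Remark 2.1(iii).

- If $h\alpha^+\le1$, the spectral value is kept. The first trial has length close to $1$, and 22 reductions give a *long* step with $|\omega-1|<10^{-3}$.
- If $h\alpha^+>1$, the safeguard replaces it by $10^5$, because $\|F\|<10^{-5}$. The first trial has length $10^{-5}=2^6\cdot0.65536\,\delta$, and six reductions give a *short* step with $|\omega-0.655|<10^{-3}$.

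By (21), each step changes $\psi$ by less than $2\delta$, and a long step is always followed by a short one. After a short step, the next step is short if $\psi<0.74$ and long if $\psi>0.76$. For $\psi\in[0.7,0.8]$, a short step increases $\psi$. A long step followed by a short one decreases it, since

$$(\psi-1)+0.655(\psi-0.655)<-0.1.$$

Therefore $\psi\in[0.73,0.77]$ after every short step, which closes the induction. It follows that $s_k\to0$, that $\rho_k$ converges, and that $x_k$ tends to a nonzero multiple of $(1,0,0)^T$. □

We conclude that neither version of `saeig` finds the smallest eigenvalue from almost every start on every positive definite problem. These results concern constructed problems in exact arithmetic, and convergence to the wrong eigenvector is slow. Theorem 3.2 needs an exact coincidence with the safeguard. Theorems 2.1 and 3.1 do not, but their proofs use the reflection symmetry, the geometric decay of $\eta_k$ and the Euclidean norm in (2). We have not decided whether almost sure convergence to $\mu_1$ holds for generic problems without symmetry.
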